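# Attainable Prediction Errors of a Time Series across Resolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary time series has one optimal linear prediction error at each sampling resolution. We ask which lists of errors can occur. The error cannot decrease when the sampling interval is replaced by a multiple. Up to closure, this is the only constraint on the resolutions $1,\ldots,R$ exactly when $R\le5$. We give a further family of sharp inequalities, and prove that it completes the description on the divisors of $L$ if and only if $L=p^k$ or $L=p^kq$ with $p,q$ prime. For every finite set of resolutions, we describe the attainable errors up to a factor $r$ at resolution $r$, using a cone that counts occupied residue classes. This determines all bounded products of powers of the errors. However, once $R\ge42$, no finite list of such product inequalities gives an exact description. All the additional constraints disappear for nonlinear prediction of non-Gaussian series.

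## 1 Introduction

A time series can be predicted from every past observation, from every second one, from every third one, and so on. Yang and Ding [11] run a predictor at each resolution $r=1,\ldots,R$ and combine the predictors to compete with the smallest of their limiting errors. Since these errors come from a single series, they cannot be arbitrary. We ask how they are related.

We study the population version of the question, with unlimited lag order. Let $\sigma_r^2$ be the mean squared error of the best linear predictor of $X_0$ from $X_{-r},X_{-2r},\ldots$. For a Gaussian series, no predictor using these data does better. If $r$ divides $r'$, the data at resolution $r$ include those at resolution $r'$, so $\sigma_r\le\sigma_{r'}$.

There are other constraints. For example, every series satisfies
$$
\sigma_6/\sigma_2\le(\sigma_3/\sigma_1)^2 .
$$
Our main results show that the full answer depends on the arithmetic of the resolutions. Theorem 2 describes the attainable errors on any finite set of resolutions up to explicit factors. Theorem 3 identifies the sets of divisors on which inequalities like the one above give an exact description. Theorem 4 shows that four primes already rule out any finite exact description by product inequalities.

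**Related Work:** The error at one resolution is given by the Kolmogorov–Szegő formula; see [2]. The literature on temporal aggregation and subsampling, for instance [1, 10], derives the coarse model and its error from a given fine model. Catt [4] studies predictability as a function of the horizon, with the information set held fixed. Cover and Van Campenhout [5] determine the possible orderings of Bayes errors over subsets of measurements, without stationarity. To our knowledge, the joint range of the errors $\sigma_r^2$ has not been studied.

The closest work in method concerns bounded ratios of principal minors of positive definite matrices. Hall and Johnson [6] test such ratios on degenerating matrices and classify the bounded ones in order four. Sharp inequalities are obtained in [3, 9]. Those results concern matrices of fixed size, whereas $\sigma_r^2$ is a limit of ratios of Toeplitz determinants of growing size. We borrow the idea of testing on degenerations, and also use the classical Gumbel-max identity. Our route to non-polyhedrality follows Matúš [8] and Kaced and Romashchenko [7]: we find an inequality that holds on a face but has no linear extension off that face.

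**Notation:** Let $\mathcal R$ be a finite set of positive integers, and let $L$ be its least common multiple. For $r\mid L$, let $H_r$ be the subgroup of order $r$ in $\mathbb Z_L$. The set of divisors of $L$ is $\mathcal D_L$. The all-ones vector is $\mathbf 1$, and $\operatorname{mean}$ denotes a uniform average. The letters $p,q,s,t$ denote distinct primes.

## 2 Prediction Errors of One Time Series

We make one assumption.

(A1) The series $(X_n)_{n\in\mathbb Z}$ is real, centered and weakly stationary, and $\sigma_1>0$.

Put $\lambda_r=\log\sigma_r^2$, and call $\lambda=(\lambda_r)_{r\in\mathcal R}$ the *profile* of the series. Let $\mathcal A(\mathcal R)$ be the set of all profiles under (A1), and let $\mathcal P(\mathcal R)$ be its closure. Rescaling the series adds a multiple of $\mathbf 1$ to its profile.

For $v:\mathbb Z_L\to(0,\infty)$, define
$$
\ell_r(v)=\operatorname*{mean}_{x\in\mathbb Z_L}\ \log\Big(\operatorname*{mean}_{y\in x+H_r}v(y)\Big),
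\qquad \ell(v)=(\ell_r(v))_{r\in\mathcal R}.
$$

**Lemma 1.** *The set $\mathcal A(\mathcal R)$ is the convex hull of the vectors $\ell(v)$. Each of its points is the profile of a Gaussian series whose spectral density is a positive step function.*

*Proof.* Let $f$ be the density of the absolutely continuous part of the spectral measure on $\mathbb R/\mathbb Z$. The Kolmogorov–Szegő formula states that $\log\sigma_1^2=\int_0^1\log f$.

The spectral measure of $(X_{rn})_n$ is the image of that of $X$ under $\omega\mapsto r\omega$. The singular part stays singular, and the density becomes $r^{-1}\sum_{j=0}^{r-1}f((\omega+j)/r)$. Hence
$$
\lambda_r=\int_0^1\log\Big(\frac1r\sum_{j=0}^{r-1}f(\omega+j/r)\Big)\,d\omega .
$$
The integrand is integrable because $f$ and $\log f$ are. With $v_\omega(x)=f(\omega+x/L)$, this reads
$$
\lambda=L\int_0^{1/L}\ell(v_\omega)\,d\omega .
$$
In finite dimension, the mean of an integrable random vector lies in the convex hull of its values. This gives one inclusion.

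Conversely, take a finite convex combination of vectors $\ell(v_i)$. Split $(0,1/(2L))$ into intervals with lengths proportional to the weights, and put $v_\omega=v_i$ on the $i$th interval. This defines $f$ on half of the circle. Extend it to an even function, so that $v_{1/L-\omega}(x)=v_\omega(-1-x)$. This reflection leaves $\ell$ unchanged, so the Gaussian series with density $f$ has the required profile. ∎

By convexity, every interior point of $\mathcal P(\mathcal R)$ is attained exactly by a Gaussian series.

For a positive vector $u$, define its *gap* by
$$
\gamma(u)=\log(\operatorname{mean}u)-\operatorname{mean}(\log u)\ge0 .
$$
The arithmetic mean is additive and the geometric mean is superadditive. Therefore
$$
\gamma(u_1+\cdots+u_m)\le\max_i\gamma(u_i).\tag{1}
$$

**Theorem 1.** *Under (A1), for every $r\ge1$ and all distinct primes $p,q$,*
$$
\sigma_r\le\sigma_{rp},\qquad
\frac{\sigma_{rpq}}{\sigma_{rq}}\le\Big(\frac{\sigma_{rp}}{\sigma_r}\Big)^{q}.\tag{2}
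$$

*Proof.* The first inequality follows from inclusion of the data. For the second, replace $X$ by $(X_{rn})_n$ to assume $r=1$. By Lemma 1, it suffices to treat $\ell(v)$ on $\mathbb Z_{pq}=H_p\oplus H_q$. For $b\in H_q$, put $u_b=(v(a+b))_{a\in H_p}$. Then (1) gives
$$
\ell_{pq}-\ell_q=\gamma\Big(\sum_bu_b\Big)\le\sum_b\gamma(u_b)=q(\ell_p-\ell_1).\qquad∎
$$

We call (2) the *elementary inequalities*. We write the second one as $\Delta^r_{p,q}(\lambda)\ge0$, where
$$
\Delta^r_{p,q}(\lambda)=q(\lambda_{rp}-\lambda_r)-(\lambda_{rpq}-\lambda_{rq}).
$$

**Remark 1.** Iterating over prime factors gives $\sigma_{rmn}/\sigma_{rn}\le(\sigma_{rm}/\sigma_r)^n$ for all coprime $m,n$. In particular, if two coprime resolutions predict as well as the full data, so does their product.

## 3 Attainable Errors from Multiple Resolutions

For $Z\subseteq\mathbb Z_L$, let
$$
\kappa_r(Z)=|Z+H_r|/L .
$$
This is the fraction of residue classes modulo $L/r$ that $Z$ occupies. Define the polyhedral cone
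$$
\mathcal K(\mathcal R)=\Big\{c\mathbf 1+\sum_{Z\subseteq\mathbb Z_L}w_Z\,\kappa(Z):\ c\in\mathbb R,\ w_Z\ge0\Big\},
$$
and put $\rho=(\log r)_{r\in\mathcal R}$. We omit $\mathcal R$ when it is clear.

**Theorem 2.** *For every finite $\mathcal R$,*
$$
\mathcal K\subseteq\mathcal P\subseteq\mathcal K-\rho .
$$
*Consequently, a product $\prod_r\sigma_r^{2c_r}$ with real exponents is bounded away from zero over all series if and only if*
$$
\sum_rc_r=0\quad\text{and}\quad\sum_rc_r\kappa_r(Z)\ge0\ \text{ for all }Z\subseteq\mathbb Z_L .
$$
*In that case it is at least $\prod_r r^{-c_r}$.*

*Proof.* Let $v$ equal $n$ on $Z$ and $1$ elsewhere. Then $\ell(v)=\kappa(Z)\log n+O(1)$ as $n\to\infty$. Mix these vectors with weights $w_Z/\log n$, and put the remaining weight on $\ell(1)=0$. The mixtures converge to $\sum_Zw_Z\kappa(Z)$. Thus $\mathcal K\subseteq\mathcal P$.

For $h:\mathbb Z_L\to\mathbb R$, put $m_r(h)=\operatorname{mean}_x\max_{x+H_r}h$. Then
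$$
m(h)=(\min h)\mathbf 1+\int_{\min h}^\infty\kappa(\{h>y\})\,dy\ \in\ \mathcal K .
$$
Given $v$, take $h(x)=\log(v(x)/e_x)$, where the $e_x$ are independent standard exponential variables. For a nonempty set $B$, the variable $\min_{x\in B}e_x/v(x)$ is exponential with rate $\sum_Bv$. Therefore
$$
E\max_Bh=\log\sum_Bv-E\log e_0 .
$$
Averaging over the cosets of $H_r$ gives $E\,m(h)=\ell(v)+\rho-(E\log e_0)\mathbf 1$. Since $\mathcal K$ is closed and convex, $\ell(v)+\rho\in\mathcal K$. Lemma 1 gives the second inclusion.

By the two inclusions, a linear functional $c$ is bounded below on $\mathcal P$ exactly when it is nonnegative on $\mathcal K$. It then satisfies $c\cdot\lambda\ge-c\cdot\rho$ on $\mathcal P$. ∎

**Remark 2.** If $2\mathcal P\subseteq\mathcal P$, and in particular if $\mathcal P$ is a cone, then $\mathcal P=\mathcal K$. Indeed, each $\lambda\in\mathcal P$ then satisfies $\lambda+2^{-n}\rho\in\mathcal K$ for all $n$.

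We next ask when the elementary inequalities are sufficient. Let $\mathcal C_L$ be the cone of vectors indexed by $\mathcal D_L$ that satisfy the logarithmic form of every inequality (2) with indices in $\mathcal D_L$.

**Theorem 3.** *We have $\mathcal P(\mathcal D_L)=\mathcal C_L$ if and only if $L=p^k$ or $L=p^kq$ for some $k\ge0$. For such $L$, every list of positive errors satisfying the elementary inequalities strictly is attained by a Gaussian series.*

The proof is in Appendix A. It produces new constraints whenever $pqs$ or $p^2q^2$ divides $L$. One might still expect that the shift $\rho$ in Theorem 2 can be removed, or that some other finite list of inequalities suffices. Both expectations are false.

**Theorem 4.** *Suppose that $\mathcal R$ contains all divisors of $pqt$ and of $pst$, for four distinct primes $p,q,s,t$. Then $\mathcal P(\mathcal R)$ is not a polyhedron. That is, it is not described by finitely many inequalities $\prod_r\sigma_r^{2c_r}\ge C$, whatever the real exponents and constants.*

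The proof is in Appendix B.

**Remark 3.** Theorem 4 applies to $\mathcal D_L$ whenever $L$ has at least four distinct prime factors. Taking $pqt=30$ and $pst=42$, it also applies to $\{1,\ldots,R\}$ for all $R\ge42$. By Remark 2, in these cases there is a Gaussian series with errors $(\sigma_r^2)$ such that the list $(\sigma_r^4)$ is not even a limit of attainable error lists.

## 4 General Framework

We now determine when divisibility is the only constraint. Call $\lambda$ *monotone* if $r\mid r'$ implies $\lambda_r\le\lambda_{r'}$. A subset $D\subseteq\mathcal R$ is a *lower set* if it contains every element of $\mathcal R$ that divides one of its elements. It is *connected* if it is nonempty and the graph joining its divisibility-comparable elements is connected.

**Theorem 5.** *The set $\mathcal P(\mathcal R)$ consists of all monotone vectors if and only if every connected lower set $D$ contains each $r\in\mathcal R$ that divides $\operatorname{lcm}D$. For $\mathcal R=\{1,\ldots,R\}$, this holds exactly when $R\le5$.*

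*Proof.* Decompose a monotone vector by its level sets, and then split these into connected components. This writes it as a constant plus a nonnegative combination of vectors $-1_D$, where each $D$ is a connected lower set. If the condition holds and $m=\operatorname{lcm}D$, then
$$
\kappa_r(\mathbb Z_L\setminus H_m)=1-\frac mL1_{\{r\mid m\}}=1-\frac mL1_D(r).
$$
So every monotone vector lies in $\mathcal K\subseteq\mathcal P$.

Conversely, suppose that $\mathcal P$ is the monotone cone. Then $\mathcal P=\mathcal K$ by Remark 2. For a connected lower set $D$, write $-1_D=c\mathbf 1+\sum w_Z\kappa(Z)$, and fix $Z$ with $w_Z>0$. Since all the $\kappa$'s are monotone, $Z+H_d=Z+H_{d'}$ whenever $d\mid d'$ in $D$.

By connectedness, $U=Z+H_d$ is the same set for all $d\in D$. It is therefore invariant under $H_m$, where $m=\operatorname{lcm}D$. If $r\in\mathcal R$ divides $m$, then $Z+H_r\subseteq U$, so $\kappa_r(Z)\le\kappa_d(Z)$. Summing over $Z$ gives $-1_D(r)\le-1$, so $r\in D$.

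For $R\le5$, the condition holds because $2,3,4,5$ are prime powers. For $R\ge6$, it fails at $D=\{1,2,3\}$. ∎

Nonlinear prediction behaves differently, because an observation can carry information about the future in its low-order digits. The following simple construction is in the spirit of [5].

**Proposition 1.** *Let $(\tau_r)_{r\in\mathcal R}$ be positive and monotone, and let $\epsilon>0$. There is a strictly stationary, finitely valued, finitely dependent series such that*
$$
\big|E\operatorname{Var}(X_0\mid X_{-r},X_{-2r},\ldots)-\tau_r\big|<\epsilon\qquad(r\in\mathcal R).
$$

*Proof.* Let $\theta_1<\cdots<\theta_k$ be the values of $\tau$, and let $\theta_0=0$. The sets $D_i=\{r:\tau_r<\theta_i\}$ are lower sets, and $\tau_r=\sum_{i:\,r\notin D_i}(\theta_i-\theta_{i-1})$. With independent uniform signs $\xi_{i,n}$, put
$$
X_n=\sum_{i=1}^k\ \sum_{m\in\{0\}\cup D_i}a_{i,m}\,\xi_{i,n+m}.
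$$
Choose rationally independent coefficients, with $a_{i,0}^2$ close to $\theta_i-\theta_{i-1}$ and all the others close to zero.

Then $X_n$ determines every sign that appears in it. So the past at resolution $r$ reveals exactly the signs $\xi_{i,m-jr}$ with $m\in\{0\}\cup D_i$ and $j\ge1$. These include $\xi_{i,0}$ if and only if $r\in D_i$. The conditional variance is the sum of the squared coefficients of the unrevealed signs in $X_0$, which can be made arbitrarily close to $\tau_r$. ∎

## 5 Synthetic Examples

**Example 1.** On $\{1,2,3,6\}$, Theorem 3 says that the attainable errors are, up to closure, exactly those with
$$
\sigma_1\le\min(\sigma_2,\sigma_3),\qquad
\max(\sigma_2,\sigma_3)\le\sigma_6\le\min\Big(\frac{\sigma_2\sigma_3^2}{\sigma_1^2},\ \frac{\sigma_3\sigma_2^3}{\sigma_1^3}\Big).
$$
If resolutions 2 and 3 each raise the mean squared error by 10%, resolution 6 raises it by at most 33.1%, and this figure is sharp. If the optimal nonlinear errors break this rule, the series is not Gaussian.

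**Example 2.** Consider a narrow-band signal in white noise, with spectral density $n$ on $|\omega|<1/(2L)$ and $1$ elsewhere. For $r\mid L$,
$$
\lambda_r=\frac rL\log\Big(1+\frac{n-1}r\Big).
$$
When $rpq\mid L$, the ratio $(\lambda_{rpq}-\lambda_{rq})/(\lambda_{rp}-\lambda_r)$ tends to $q$ as $n\to\infty$. So the exponent in (2) cannot be lowered.

**Example 3.** On the divisors of 30, take
$$
(\sigma_1^2,\sigma_2^2,\sigma_3^2,\sigma_5^2)=(\epsilon^9,\epsilon^8,\epsilon^3,\epsilon^5),
$$
with the other four errors equal to $1$. This list satisfies all the elementary inequalities for $0<\epsilon<1$. By Section A.2 and Theorem 2, no series attains it when $\epsilon$ is small.

## 6 Conclusion

The linear prediction errors of one series at different resolutions are tied together by more than inclusion of data. Up to a factor $r$ at resolution $r$, the constraints are exactly those obeyed by counts of occupied residue classes. The elementary inequalities give the exact region on the divisors of $p^k$ and $p^kq$, and on no other full set of divisors. With four primes, the region is not polyhedral. We leave open whether $\mathcal P(\mathcal D_L)$ is polyhedral for the remaining $L$ with two or three prime factors, the smallest being 30 and 36.

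## Appendix A: Proof of Theorem 3

The equality $\mathcal P(\mathcal D_L)=\mathcal C_L$ passes from $L$ to any divisor $L'$. Indeed, a vector $\lambda\in\mathcal C_{L'}$ extends to $\mathcal C_L$ by $r\mapsto\lambda_{\gcd(r,L')}$, and a restriction of a profile is a profile. It therefore suffices to prove equality for $L=p^kq$ and to disprove it for $L=pqs$ and $L=p^2q^2$.

Suppose that $rpq\mid L$. Each coset of $H_{rpq}$ is a $p\times q$ *grid* whose *cells* are cosets of $H_r$. Its *$p$-lines* are the cosets of $H_{rp}$, and its *$q$-lines* are the cosets of $H_{rq}$. Given $Z$, a cell is *occupied* if it meets $Z$. A line is *partial* if it has both occupied and unoccupied cells.

**Lemma 2.**

(i) *If $\Delta^r_{p,q}(\kappa(Z))=0$, then a partial $p$-line contains all the occupied cells of its grid.*

(ii) *If also $\Delta^r_{q,p}(\kappa(Z))=0$, then each grid has none, one or all of its cells occupied.*

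*Proof.* For a zero-one vector $u$, put $d(u)=\max u-\operatorname{mean}u$. With maxima of vectors taken coordinatewise,
$$
d\big(\max_bu_b\big)\le\max_bd(u_b).\tag{3}
$$
Let $u_1,\ldots,u_q$ record the occupied cells in the $p$-lines of a grid. Then $\Delta^r_{p,q}(\kappa(Z))$ is the average over grids of the nonnegative quantity
$$
\sum_bd(u_b)-d\big(\max_bu_b\big).
$$
Suppose that this vanishes and $u_1$ is partial. We have $d(\max_bu_b)\le d(u_1)$, with equality only if $\max_bu_b=u_1$. So every other $u_b$ is constant and at most $u_1$, and hence zero. This proves (i).

For (ii), a grid without partial lines is empty or full. If it has a partial $p$-line, then (i) shows that each $q$-line with an occupied cell is partial. Applying (i) with $p$ and $q$ exchanged leaves a single occupied cell. The case of a partial $q$-line is symmetric. ∎

### A.1 The case $L=p^kq$

Call $Z$ *thin* if each coset of $H_q$ contains $0$, $1$ or $q$ of its points. We prove by induction on $k$ that every $\lambda\in\mathcal C_L$ is a constant plus a nonnegative combination of vectors $\kappa(Z)$ with $Z$ thin. Theorems 1 and 2 then give $\mathcal C_L\subseteq\mathcal K\subseteq\mathcal P\subseteq\mathcal C_L$.

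For $k=0$, use $\kappa(\{0\})=(1/q,1)$.

Let $k\ge1$. If $Z$ has image $W$ in $\mathbb Z_L/H_p\cong\mathbb Z_{L/p}$, then $\kappa_{pr}(Z)=\kappa_r(W)$. By induction,
$$
\lambda_{pr}=c+\sum_Ww_W\,\kappa_r(W)\qquad(r\mid L/p),
$$
with thin sets $W$ and weights $w_W\ge0$. Only the coordinates $1$ and $q$ remain to be matched. Consider the linear functionals
$$
\alpha=\lambda_p-\lambda_1,\qquad\alpha'=\lambda_{pq}-\lambda_q,\qquad\beta=\lambda_{pq}-\lambda_p ,
$$
and use grids with $r=1$.

In each grid, the full preimage of $W$ consists of none, one or all of the $p$-lines. It is thin and has $(\alpha,\alpha')=(0,0)$. Let $\varphi$ be the fraction of grids in which it is a single line. Shrinking each such line to one point gives a second thin set with image $W$. Both sets have $\beta=\varphi(q-1)/q$, and the second has
$$
(\alpha,\alpha')=\varphi\,\frac{p-1}{pq}\,(1,q)=\frac{(p-1)\beta}{p(q-1)}\,(1,q).
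$$
By splitting each weight $w_W$ between the two sets, we match all coordinates $\lambda_{pr}$ and obtain $(\alpha,\alpha')=y(1,q)$ for any prescribed
$$
0\le y\le\frac{(p-1)\beta(\lambda)}{p(q-1)}.
$$
Choose $y=\max\{\alpha'(\lambda)-\alpha(\lambda),0\}/(q-1)$. This is in the allowed range, because $\beta(\lambda)\ge0$ and
$$
(p-1)\beta-p(\alpha'-\alpha)=\Delta^1_{q,p}\ge0 .
$$

It remains to supply $(\alpha(\lambda)-y,\ \alpha'(\lambda)-qy)$. If $y>0$, both entries equal $\Delta^1_{p,q}(\lambda)/(q-1)\ge0$. If $y=0$, then $\alpha(\lambda)\ge\alpha'(\lambda)\ge0$. In either case, the remainder is a nonnegative combination of $(1,1)$ and $(1,0)$.

Let $Z_1$ consist of one $q$-line in every grid. Let $Z_2$ consist of one $q$-line and one $p$-line in every grid. Both sets are thin and have $\kappa_{pr}=1$ for all $r\mid L/p$. Their values of $(\alpha,\alpha')$ are positive multiples of $(1,1)$ and $(1,0)$, respectively. Adding suitable nonnegative multiples of $\kappa(Z_i)-\mathbf 1$ completes the induction.

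### A.2 The case $L=pqs$

By Remark 2, it suffices in each remaining case to find $\lambda\in\mathcal C_L\setminus\mathcal K$. We use the following observation. Suppose that $\lambda\in\mathcal K$ and $\lambda_p>\lambda_1$. Then some set $Z$ in a representation of $\lambda$ has $\kappa_p(Z)>\kappa_1(Z)$, and so has a partial $p$-line for $r=1$. Moreover, $\kappa(Z)$ is tight in every elementary inequality in which $\lambda$ is tight.

Let $p<q<s$, and put
$$
\lambda_1=1-ps,\qquad\lambda_p=p-ps,\qquad\lambda_q=q-pq,\qquad\lambda_s=s-ps,
$$
with all other coordinates zero. This vector is monotone, and
$$
\Delta^1_{p,q}=\Delta^1_{p,s}=\Delta^1_{s,p}=0,\qquad\Delta^1_{s,q}=q(s-p),
$$
$$
\Delta^1_{q,p}=p(p-1)(s-q),\qquad\Delta^1_{q,s}=s\big(p(s-q)+q-p\big).
$$
For prime $r$, each $\Delta^r$ is a positive multiple of $-\lambda_r$. Thus $\lambda\in\mathcal C_L$.

Suppose that $\lambda\in\mathcal K$, and take $Z$ as in the observation. By Lemma 2(i), there is a coset $B$ of $H_{pq}$ such that $Z\cap B$ is a proper subset of one $p$-line. Every coset of $H_{ps}$ meets $B$ in a whole $p$-line, so none of them is contained in $Z$.

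By Lemma 2(ii), each of the $q$ cosets of $H_{ps}$ then contains at most one point of $Z$. Hence $|Z|\le q$. But $\kappa_{pq}(Z)=\kappa_L(Z)=1$, so $Z$ meets all $s$ cosets of $H_{pq}$. This contradicts $q<s$.

### A.3 The case $L=p^2q^2$

Let $p<q$, $\mu=p(q-1)$ and $\nu=q(p-1)$. Put $\lambda_L=\lambda_{p^2q}=\lambda_{pq^2}=0$ and
$$
\lambda_{p^2}=-\mu^2,\qquad\lambda_{pq}=-\mu\nu,\qquad\lambda_{q^2}=-\nu^2,
$$
$$
\lambda_p=-\mu(pq-1),\qquad\lambda_q=-\nu(pq-1),\qquad\lambda_1=\lambda_p-(p-1)^2 .
$$
This vector is monotone. Substitution gives
$$
\Delta^p_{p,q}=\Delta^p_{q,p}=\Delta^q_{p,q}=\Delta^q_{q,p}=\Delta^1_{p,q}=0,
$$
$$
\Delta^1_{q,p}=p(q-p)(p-1)(q-1),\qquad\Delta^{pq}_{p,q}=q\mu\nu,\qquad\Delta^{pq}_{q,p}=p\mu\nu .
$$
Thus $\lambda\in\mathcal C_L$. Suppose that $\lambda\in\mathcal K$, and take $Z$ as in the observation of Section A.2.

Call the cosets of $H_{pq}$ *blocks*. They form an array whose $q$ rows are the cosets of $H_{p^2q}$ and whose $p$ columns are the cosets of $H_{pq^2}$. Since $\kappa_{p^2q}(Z)=\kappa_{pq^2}(Z)=1$, every row and column meets $Z$. By Lemma 2(ii) with $r=p$, the set $Z$ meets one or all of the cosets of $H_p$ in each row. Likewise, it meets one or all of the cosets of $H_q$ in each column.

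Let $B$ be a block containing a partial $p$-line for $r=1$. By Lemma 2(i), $Z\cap B$ is a proper subset of that line. So $Z$ misses both a coset of $H_p$ and a coset of $H_q$ inside $B$. It follows that $B$ is the only occupied block in its row and in its column.

Every other row and column therefore contains an unoccupied block, and so has exactly one occupied block. Counting the occupied blocks by rows and by columns gives $q=p$, a contradiction. ∎

## Appendix B: Proof of Theorem 4

Define the linear functionals
$$
S=\Delta^1_{p,q}+\Delta^t_{p,q}+(\lambda_{qt}-\lambda_q)+(\lambda_{pst}-\lambda_{ps}),
$$
$$
G=p(\lambda_{st}-\lambda_s)-(p-1)s(\lambda_t-\lambda_1).
$$
By Theorem 1, each of the four terms of $S$ is nonnegative on $\mathcal P$. We prove two claims.

**Claim 1.** For each $\epsilon>0$, there is $C$ such that $G\le\epsilon+CS$ on $\mathcal P$.

**Claim 2.** There is no $C$ such that $G\le CS$ on $\mathcal P$.

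These imply the theorem. Suppose that $\mathcal P=\operatorname{conv}V+\operatorname{cone}U$ with $V$ and $U$ finite. Then $S\ge0$ on $V\cup U$, and Claim 1 gives $G\le0$ at each of these generators where $S=0$. So $G\le CS$ on all the generators for some $C$, and hence on $\mathcal P$. This contradicts Claim 2.

The claims involve only divisors of $pqt$ and $pst$, so we may apply Lemma 1 with $L=pqst$. Write $v=v(a,b,c,j)$, where $(a,b,c,j)\in\mathbb Z_p\times\mathbb Z_q\times\mathbb Z_s\times\mathbb Z_t$. Put
$$
W(a,c,j)=\sum_bv(a,b,c,j),\qquad Y(a,b,j)=\sum_cv(a,b,c,j).
$$
Let $\gamma_a$ and $\gamma_j$ denote the gap along the indicated index. At $\ell(v)$, the four terms of $S$ are
$$
\begin{aligned}
S_1&=\operatorname*{mean}_{c,j}\Big[\sum_b\gamma_av-\gamma_aW\Big],&
S_2&=\operatorname*{mean}_{c}\Big[\sum_b\gamma_a\Big(\sum_jv\Big)-\gamma_a\Big(\sum_jW\Big)\Big],\\
S_3&=\operatorname*{mean}_{a,c}\gamma_jW,&
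S_4&=\operatorname*{mean}_b\gamma_j\Big(\sum_aY\Big).
\end{aligned}
$$
Every quantity being averaged is nonnegative, by (1). Also,
$$
qG=\sum_b\Big[\sum_a\gamma_jY-\frac{p-1}p\sum_{a,c}\gamma_jv\Big].\tag{4}
$$

### B.1 Arrays with small $S$

We first show that $S(\ell(v))\to0$ along a sequence of arrays implies $\limsup G(\ell(v))\le0$. By passing to subsequences, we may assume that all ratios of sums of entries converge in $[0,\infty]$.

Write $x\sim y$ if $x/y\to1$. Call a vector *flat* if all its entries are equivalent in this sense. The gap of a flat vector tends to zero, and the gap of any other vector is eventually bounded away from zero. A sum of flat vectors is flat. Replacing entries by equivalent ones changes a gap by $o(1)$.

**Lemma 3.** *If $\sum_b\gamma(u_b)-\gamma(\sum_bu_b)\to0$ and $u_1$ is not flat, then $u_1(a)\sim\sum_bu_b(a)$ for every $a$.*

*Proof.* By (1), all gaps except the largest tend to zero. So $u_b$ is flat for $b\ne1$. Hence $\sum_bu_b\sim u_1+m\mathbf 1$ entrywise for a sequence of scalars $m>0$, and
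$$
\gamma(u_1)-\gamma(u_1+m\mathbf 1)
=\operatorname*{mean}_a\log\Big(1+\frac m{u_1(a)}\Big)-\log\Big(1+\frac m{\operatorname{mean}u_1}\Big)\longrightarrow0 .
$$
Rescale so that $\min u_1=1$. The displayed expression is nondecreasing in $m$, by the arithmetic–harmonic mean inequality.

For each fixed $m>0$, it has a positive limit. If $u_1$ stays bounded, this follows from strict convexity of $y\mapsto\log(1+m/y)$, since the limit of $u_1$ is not constant. Otherwise, the second term tends to zero, while the entry equal to $1$ keeps the first bounded away from zero. Therefore $m\to0$, which proves the lemma. ∎

*Step 1.* Call $(b,c)$ *type I* if $v(\cdot,b,c,j)$ is flat for every $j$. We show that for any other pair, $v(a,b,c,\cdot)$ is flat for every $a$.

Suppose that $v(\cdot,b,c,j_0)$ is not flat. Since $S_1\to0$, Lemma 3 gives $v(a,b,c,j_0)\sim W(a,c,j_0)$. Since $S_3\to0$, we have $W(a,c,j)\sim W(a,c,j_0)$ for all $j$. Thus $\sum_jW(\cdot,c,j)$ is not flat, so $\sum_jv(\cdot,b',c,j)$ is not flat for some $b'$. Since $S_2\to0$, Lemma 3 gives
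$$
\sum_jv(a,b',c,j)\sim\sum_jW(a,c,j).
$$
The terms on the right are mutually equivalent, and each bounds the corresponding term on the left. Hence $v(a,b',c,j)\sim W(a,c,j)$ for all $a$ and $j$. Two different summands cannot both be equivalent to $W(a,c,j_0)$, so $b'=b$. This proves the assertion.

*Step 2.* Fix $b$. By Step 1, $Y(a,b,j)\sim N(a)+M(j)$, where
$$
N(a)=\sum_{c:\ (b,c)\text{ not type I}}v(a,b,c,0),\qquad
M(j)=\sum_{c:\ (b,c)\text{ type I}}v(0,b,c,j).
$$
Since $S_4\to0$, the vector $(\operatorname{mean}N+M(j))_j$ is flat. If $a^*$ maximizes $N$, then $(N(a^*)+M(j))_j$ is also flat, so $\gamma_jY(a^*,b,\cdot)\to0$. For each of the other $p-1$ values of $a$, inequality (1) gives
$$
\gamma_jY(a,b,\cdot)\le\sum_{c:\ (b,c)\text{ type I}}\gamma_jv(0,b,c,\cdot)+o(1)
\le\frac1p\sum_{a',c}\gamma_jv(a',b,c,\cdot)+o(1).
$$
By (4), $\limsup G\le0$.

### B.2 Sets with $S=0$

We next show that $S(\kappa(Z))=0$ implies $G(\kappa(Z))\le0$. Take $v=1_Z$. The formulas for $S_1,\ldots,S_4$ and $G$ remain valid when $\gamma$ is replaced by the function $d$ from the proof of Lemma 2, and sums of array entries are replaced by maxima. In particular, now $W=\max_bv$ and $Y=\max_cv$.

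Suppose that $v(\cdot,b,c,j_0)$ is partial. By Lemma 2(i), it equals $W(\cdot,c,j_0)$. Since $S_3=0$, the array $W$ does not depend on $j$. Thus $\max_jv(\cdot,b,c,j)$ is the same partial vector. Lemma 2(i) with $r=t$ shows that $v(\cdot,b',c,\cdot)=0$ for all $b'\ne b$. Hence $v(\cdot,b,c,\cdot)=W(\cdot,c,\cdot)$, which does not depend on $j$.

So each matrix $v(\cdot,b,c,\cdot)$ is independent of $a$ or of $j$. For fixed $b$, we can write $Y(a,b,j)=\max\{N(a),M(j)\}$, where $M$ is the maximum of the matrices that are independent of $a$, and $N$ is the maximum of the rest.

Since $S_4=0$, the vector $Y(a^*,b,\cdot)$ is constant when $a^*$ maximizes $N$. For every other $a$, inequality (3) gives
$$
d\big(Y(a,b,\cdot)\big)\le\frac1p\sum_{a',c}d\big(v(a',b,c,\cdot)\big).
$$
Hence $G(\kappa(Z))\le0$.

### B.3 Proof of Claim 1

There are finitely many sets $Z$, and both $S$ and $G$ vanish on $\mathbf 1$. So Section B.2 gives $G\le C_1S$ on $\mathcal K$ for some $C_1\ge0$. Theorem 2 then gives $G\le C_1S+C_2$ on $\mathcal P$ for some $C_2\ge0$.

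By Section B.1, there is $\eta>0$ such that $S(\ell(v))<\eta$ implies $G(\ell(v))\le\epsilon$. Therefore
$$
G\le\epsilon+(C_1+C_2/\eta)\,S
$$
at every $\ell(v)$. Lemma 1 extends this inequality to $\mathcal P$.

### B.4 Proof of Claim 2

Fix a positive $p\times t$ matrix $x$. Define
$$
v(a,0,0,j)=x(a,j),\qquad v(a,b,0,j)=n\quad(b\ne0),
$$
$$
v(0,0,1,j)=n,\qquad v(a,0,1,j)=n^{-1}\quad(a\ne0),
$$
and let all other entries equal $n^{-2}$.

As $n\to\infty$, we have $W(a,0,j)\sim(q-1)n$ and $W(a,1,j)\sim v(a,0,1,j)$. We also have $Y(0,0,j)\sim n$, while $Y(a,0,j)\to x(a,j)$ for $a\ne0$. It follows that $S_3,S_4\to0$ and
$$
S\to\frac1{st}\sum_j\gamma\big(x(\cdot,j)\big)+\frac1s\,\gamma\Big(\sum_jx(\cdot,j)\Big),
$$
$$
qG\to\sum_{a\ne0}\gamma\big(x(a,\cdot)\big)-\frac{p-1}p\sum_a\gamma\big(x(a,\cdot)\big).
$$

Take $x(0,0)=2$, $x(a,0)=2+\delta$ for $a\ne0$, and $x(a,j)=1$ for $j\ne0$. The gap vanishes to second order at constant vectors, so the limit of $S$ is $O(\delta^2)$. The limit of $G$ is
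$$
\frac{p-1}{pq}\big(g(2+\delta)-g(2)\big),\qquad\text{where }\ g(y)=\log\frac{y+t-1}t-\frac{\log y}t .
$$
Since $g'(2)=(t-1)/(2t(t+1))>0$, this is at least a positive constant times $\delta$ for small $\delta>0$. Letting $\delta\downarrow0$ rules out every bound $G\le CS$. ∎
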